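\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\smallskip}

\begin{document}
\title{Local Sampling Uniqueness for Heat Equations\\ with Integrable Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet heat equation on a bounded $C^2$ domain, with a lower-order memory term whose kernel depends only on time and is merely locally integrable. The solution is observed at finitely many instants on one arbitrarily small open set. To each kernel and each pair of instants there corresponds a set $\Lambda\subset(0,\infty)$ with $\sum_{\lambda\in\Lambda}1/\lambda<\infty$, independent of the domain and of the observation set, such that the two observations determine every spectral component of the initial datum with eigenvalue outside $\Lambda$. Hence they determine the whole datum for all but countably many dilations of the domain. Four observations also determine the kernel up to the second instant, without knowledge of the initial datum, provided that the reciprocals of the distinct eigenvalues present in the datum have a divergent sum. Examples show that the exceptional set and the divergence condition are needed, and that the numbers two and four cannot be lowered in general.
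\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^n$ ($n\ge1$) is a bounded connected open set of class $C^2$, and $\R^+:=(0,+\infty)$. We study the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_ty-\Delta y+\int_0^tM(t-s)y(s)\,ds=0&\text{in }\R^+\times\Omega,\\
y=0&\text{on }\R^+\times\partial\Omega,\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
under a single hypothesis on the kernel:
\begin{itemize}
\item[]$(\mathcal I)$ $M$ is real valued and belongs to $L^1_{loc}([0,+\infty))$.
\end{itemize}
The mild solution is denoted by $y_M(t;y_0)$. Its restriction to an open set $\omega\subset\Omega$ at one instant will be called a \emph{local snapshot}. Our purpose is to find out how much finitely many local snapshots, all taken on the same small set, reveal about $y_0$ and about $M$.

For $M=0$, one local snapshot determines $y_0$; see \cite{AEWZ} for quantitative forms. Memory destroys this property, since the flow then gains in general only four derivatives \cite{WZZ1}. For observations or controls acting during a time interval, we refer to \cite{HP} for approximate controllability, to \cite{HP,SV} for the failure of null controllability, and to \cite{CZZ,WZZ2} for positive results with regions that sweep the domain. Recovery from one snapshot on the whole space is studied in \cite{VNTN}. The kernel is usually identified from measurements that are continuous in time, as in \cite{JW,P}.

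The closest work, and our starting point, is that of Ma, Wang and Zhang \cite{MWZ}. For $M\in C^2$ they prove the inequality
\begin{equation}\label{two}
C^{-1}\|y_0\|_{\mathcal H^{-4}}\le\sum_{j=1}^m\|y_M(t_j;y_0)\|_{L^2(\omega_j)}\le C\|y_0\|_{\mathcal H^{-4}}
\end{equation}
when backward uniqueness holds at $\{t_j\}$ and the regions $\omega_j$ with $M(t_j)\ne0$ cover $\overline\Omega$. They also show that \eqref{two} requires a covering up to a null set. Their unique continuation result \cite[Proposition 3.1]{MWZ} needs the covering too, and their choice of instants and regions requires $M$ to be known. We show that, for uniqueness, both requirements can be replaced by spectral conditions.

We first fix some notation. Let $A$ be the Dirichlet Laplacian, $\Sigma(\Omega)$ the set of \emph{distinct} eigenvalues of $-A$, and $P_\lambda$ the corresponding eigenprojections. The space $\mathcal H^s$ has the norm $(\sum_\lambda\lambda^s\|P_\lambda f\|^2_{L^2})^{1/2}$, and $\mathcal H^{-\infty}:=\bigcup_s\mathcal H^s$. The flow of \eqref{eq} acts on each $\mathcal H^s$; see \eqref{flow}. The pairing $\langle\cdot,\cdot\rangle$ is always bilinear. An element $f\in\mathcal H^{-\infty}$ vanishes on $\omega$ if $\langle f,\phi\rangle=0$ for all $\phi\in C_c^\infty(\omega)$. Its \emph{spectrum} is
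\[
\sigma(f):=\{\lambda\in\Sigma(\Omega):P_\lambda f\ne0\}.
\]

\begin{definition}(Sparse set)
A set $S\subset\R^+$ is \emph{sparse} if $\sum_{\lambda\in S}1/\lambda<+\infty$.
\end{definition}

\begin{definition}(Resonant set)
Let $M$ satisfy $(\mathcal I)$ and let $0<t_1<t_2$.

$(i)$ Consider a domain $\Omega$ as above (in any dimension), a nonempty open set $\omega\subset\Omega$ and $y_0\in\mathcal H^{-\infty}$. The triple $(\Omega,\omega,y_0)$ is \emph{invisible} if
\[
y_M(t_1;y_0)=y_M(t_2;y_0)=0\quad\text{on }\omega.
\]

$(ii)$ The \emph{resonant set} $\Lambda(M,t_1,t_2)$ is the union of the sets $\sigma(y_0)$ over all invisible triples.

$(iii)$ A domain $\Omega$ is \emph{nonresonant} for $(M,t_1,t_2)$ if $\Sigma(\Omega)\cap\Lambda(M,t_1,t_2)=\emptyset$.
\end{definition}

The union in $(ii)$ runs over all domains, so a priori it could fill $\R^+$. The first main result says that it is always very small.

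\begin{theorem}\label{T1}
For every $M$ satisfying $(\mathcal I)$ and all $0<t_1<t_2$, the set $\Lambda(M,t_1,t_2)$ is sparse. In other words, there is one sparse set such that, on every domain and for every nonempty open $\omega$, the local snapshots at $t_1$ and $t_2$ determine $P_\lambda y_0$ for all $\lambda$ outside this set.
\end{theorem}

\begin{corollary}\label{C1}
Let $M$ satisfy $(\mathcal I)$ and let $0<t_1<t_2$. For each $\Omega$, the domain $\rho\Omega$ is nonresonant for all but countably many $\rho>0$. On a nonresonant domain the following statements hold.
\begin{itemize}
\item[(i)] For each nonempty open $\omega$, the local snapshots at $t_1$ and $t_2$ determine $y_0$.
\item[(ii)] For each such $\omega$ and each $T>t_2$, equation \eqref{eq} with right-hand side $\sum_{j=1}^2\delta_{T-t_j}(t)\chi_\omega u_j$, where $u_j\in L^2(\Omega)$, is approximately controllable in $L^2(\Omega)$ at time $T$.
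\item[(iii)] Suppose that $M\in C^2([0,+\infty))$. Let $m\ge2$, let $t_3,\dots,t_m>0$, and let $\omega_1,\dots,\omega_m\subset\Omega$ be nonempty open sets with $\omega_1\cap\omega_2\neq\emptyset$. Then \eqref{two} holds if and only if $\sum_j|M(t_j)|\chi_{\omega_j}>0$ a.e.\ in $\Omega$.
\end{itemize}
\end{corollary}

\begin{remark}\label{R1}
$(i)$ Dilating $\Omega$ is the same as replacing $\Delta$ by $\rho^{-2}\Delta$. So, on a fixed domain, two local snapshots suffice for all but countably many diffusivities.

$(ii)$ A sparse set has $o(r)$ points in $(0,r)$. If $n\ge2$ and the eigenvalues are simple, which is the generic case \cite{U}, then Weyl's law shows that two local snapshots determine all Fourier coefficients of $y_0$ except a set of density zero. This holds even if $\Omega$ is resonant.

$(iii)$ One local snapshot is not enough. Let $M\in C^2$, $M(t_1)\ne0$ and $\Omega\setminus\overline\omega\ne\emptyset$. By \cite[Lemma 2.1]{MWZ}, the set $\{y_M(t_1;y_0):y_0\in L^2(\Omega)\}$ has finite codimension in $\mathcal H^4$. It therefore contains nonzero elements of $C_c^\infty(\Omega\setminus\overline\omega)$.

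$(iv)$ The condition in Corollary \ref{C1}$(iii)$ is the weak geometric observation condition of \cite{MWZ}, whose sufficiency is left open there. We obtain it under the overlap and nonresonance hypotheses.
\end{remark}

In the second main result, the kernel is unknown as well.

\begin{theorem}\label{T2}
Let $M,\widetilde M$ satisfy $(\mathcal I)$, let $0<t_1<t_2<t_3<t_4$, and let $\omega\subset\Omega$ be nonempty and open. Let $y_0,\tilde y_0\in L^2(\Omega)$, and suppose that $\sigma(y_0)$ is not sparse. If
\[
y_M(t_j;y_0)=y_{\widetilde M}(t_j;\tilde y_0)\quad\text{on }\omega,\qquad j=1,2,3,4,
\]
then $M=\widetilde M$ a.e.\ on $(0,t_2)$ and $\sigma(y_0-\tilde y_0)\subset\Lambda(M,t_1,t_2)$. In particular, $y_0=\tilde y_0$ if $\Omega$ is nonresonant for $(M,t_1,t_2)$.
\end{theorem}

\begin{remark}
No condition is placed on $\tilde y_0$, and the instants are arbitrary. If $n\ge2$ and the eigenvalues are simple, every $y_0$ with no vanishing Fourier coefficient is admissible. If $n=1$, then $\Sigma(\Omega)$ is sparse and no datum is admissible; by part $(iii)$ of the next theorem, the kernel then cannot be identified.
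\end{remark}

The third main result shows that the hypotheses above are needed.

\begin{theorem}\label{T3}
Let $m\ge1$ and $0<t_1<\dots<t_m$.
\begin{itemize}
\item[(i)] For every sparse set $S$ there is $M\in C^\infty([0,+\infty))$ such that, on every domain, $\sigma(y_0)\subset S$ implies $y_M(t_j;y_0)=0$ in $\Omega$ for all $j$. Conversely, if $y_0\in L^2(\Omega)$ and $y_M(t_1;y_0)=0$ in $\Omega$ for some $M$ satisfying $(\mathcal I)$, then $\sigma(y_0)$ is sparse.
\item[(ii)] If $\Omega$ is an interval, there is $M\in C^\infty([0,+\infty))$ with $y_M(t_j;y_0)=A^{-2}y_0$ for all $j$ and all $y_0$. Thus backward uniqueness holds at each $t_j$, but the $m$ local snapshots do not determine $y_0$ if $\Omega\setminus\overline\omega\neq\emptyset$.
\item[(iii)] If $\sigma(y_0)$ is sparse and $M$ satisfies $(\mathcal I)$, there is $\widetilde M$ satisfying $(\mathcal I)$ such that $\widetilde M=M+1$ on $(0,t_1/2)$ and $y_M(t_j;y_0)=y_{\widetilde M}(t_j;y_0)$ in $\Omega$ for all $j$.
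\item[(iv)] Let $m=3$ and suppose that $\Sigma(\Omega)$ is not sparse. There are a ball $\omega\subset\Omega$, smooth kernels with $M=0$ and $\widetilde M=1$ on $(0,t_1/2)$, and $y_0,\tilde y_0\in L^2(\Omega)$ with $\sigma(y_0)$ not sparse, such that $y_M(t_j;y_0)=y_{\widetilde M}(t_j;\tilde y_0)$ on $\omega$ for $j=1,2,3$.
\end{itemize}
\end{theorem}

\begin{remark}
$(i)$ By Theorem \ref{T3}$(i)$, every sparse set lies in the resonant set of some smooth kernel. That statement also describes exactly the data for which some kernel can destroy backward uniqueness; compare \cite[Remark 1.4]{MWZ}. Thus, in the worst case over all kernels, two local snapshots lose the same class of spectra as any finite number of global ones.

$(ii)$ We do not compute the resonant set of a given kernel, and we prove no stability estimate on small observation sets.
\end{remark}

The proofs rest on two ingredients which, as far as we know, are new.
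\begin{itemize}
\item[(a)] A rank bound. Suppose that several bounded holomorphic functions of $A$, applied to $p$ unknowns, give functions vanishing on $\omega$. Then the resolvents of these functions, tested in $\omega$, span a space of dimension at most $p$. The bound holds jointly over all domains.
\item[(b)] A use of the null controllability of the \emph{memoryless} heat equation, which turns the resulting linear relations into relations with entire coefficients of arbitrarily small exponential type.
\end{itemize}
Theorem \ref{T1} is akin to the unique continuation property of the fractional Laplacian \cite{GSU} and to the entanglement principles of \cite{FKU,LL}. Local resolvents, their residues, and regularization by finite propagation also appear in \cite{LL}. Those works concern fractional powers, whose symbols have a branch point. The symbols here are entire.

Section \ref{S2} collects preliminaries. Sections \ref{S3} and \ref{S4} establish (a) and (b). Theorems \ref{T1} and \ref{T2} and Corollary \ref{C1} are proved in Section \ref{S5}, and Theorem \ref{T3} in Section \ref{S6}.

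\section{Preliminaries}\label{S2}

The letters $c,C$ denote positive constants that may change from line to line. Let $H^\infty$ be the algebra of bounded holomorphic functions on $\{\re z>0\}$. Let $\E$ be the algebra of entire functions $F(z)=\int e^{-zs}dk(s)$, where $k$ is a compactly supported complex measure on $\R$. We put
\[
d(F):=\max\supp k,\qquad d(0):=-\infty,
\]
and write $F\in\E_\eps$ if $\supp k\subset[-\eps,0]$. We use the following classical facts; see \cite{B,K,L}.
\begin{itemize}
\item[(F1)] (Titchmarsh) $d(FG)=d(F)+d(G)$ for $F,G\in\E$.
\item[(F2)] (Blaschke) The positive zeros of a nonzero element of $\E$ form a sparse set.
\item[(F3)] Let $W\not\equiv0$ be holomorphic on $\{\im\xi>0\}$ and bounded on $\{\im\xi\ge1\}$. Then $\int_\R(1+a^2)^{-1}\log^-|W(a+i)|\,da<\infty$. Moreover, $W(i\eta)$ cannot be $O(e^{-N\eta})$, as $\eta\to+\infty$, for every $N$.
\item[(F4)] (Cartan; \cite[Chapter I, Theorem 11]{L}) There is an absolute constant $N_0$ with the following property. If $f$ is holomorphic and $|f|\le1$ on $\{|\xi-b|\le2er\}$, then $|f(\xi)|\ge|f(b)|^{N_0}$ on $\{|\xi-b|\le r\}$, outside a family of discs whose radii sum to at most $r/4$.
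\end{itemize}

Let $x_M(\cdot,z)$ solve $x'+zx+M*x=0$, $x(0)=1$. Iterating Duhamel's formula gives, as in \cite[Lemma 3.3]{WZZ1},
\begin{equation}\label{symb}
x_M(t,z)=e^{-zt}+\int_0^tK_M(t,s)e^{-zs}ds,\qquad
K_M(t,s):=\sum_{l\ge1}\frac{s^l}{l!}(-M)^{*l}(t-s).
\end{equation}
Under $(\mathcal I)$, the series for $K_M(t,s)/s$ converges in $L^1(0,t)$ by Young's inequality. If $M$ is smooth, it converges in every $C^k([0,t])$. Hence $x_M(t,\cdot)\in\E\cap H^\infty$, $d(x_M(t,\cdot))=t$, and
\begin{equation}\label{flow}
y_M(t;y_0)=\sum_{\lambda\in\Sigma(\Omega)}x_M(t,\lambda)P_\lambda y_0 .
\end{equation}
Note that $x_M(t,\cdot)$ depends only on $M|_{(0,t)}$.

\begin{lemma}\label{det}
Let $M,\widetilde M$ satisfy $(\mathcal I)$ and differ on a set of positive measure. Put $\tau_0:=\min\supp(\widetilde M-M)$. If $0<s<t$ and $\tau_0<t$, then
\[
d\big(x_M(s,\cdot)\,x_{\widetilde M}(t,\cdot)-x_M(t,\cdot)\,x_{\widetilde M}(s,\cdot)\big)=s+t-\tau_0 .
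\]
\end{lemma}

\begin{proof}
For $r\in\{s,t\}$ and $\tau>0$, set $\kappa_r(\tau):=\sum_{l\ge1}(r-\tau)_+^l(-M)^{*l}(\tau)/l!$. Define $\tilde\kappa_r$ in the same way from $\widetilde M$, and put $\eta_r:=\tilde\kappa_r-\kappa_r$. By \eqref{symb}, the function in the statement equals $\int_0^\infty\gamma(\tau)e^{-z(s+t-\tau)}d\tau$, where
\[
\gamma:=\eta_t-\eta_s+\kappa_s*\eta_t-\kappa_t*\eta_s .
\]
We must show that $\min\supp\gamma=\tau_0$.

Let $N:=\widetilde M-M$. For $l\ge2$ we have $|\widetilde M^{*l}-M^{*l}|\le l\,|N|*(|M|+|\widetilde M|)^{*(l-1)}$. Isolating the terms with $l=1$ in $\eta_t-\eta_s$, we find a nonnegative $g\in L^1(0,t)$ such that
\[
\big|\gamma(\tau)+\big[(t-\tau)-(s-\tau)_+\big]N(\tau)\big|\le(g*|N|)(\tau)\quad\text{for a.e. }\tau\in(0,t).
\]
Thus $\gamma=0$ on $(0,\tau_0)$. Suppose that $\gamma=0$ on $(0,b)$ for some $b\in(\tau_0,t)$. On this interval the square bracket is at least $\min\{t-s,t-b\}$, so $|N|\le Cg*|N|$. Multiplying by $e^{-k\tau}$ with $k$ large and integrating gives $N=0$ on $(0,b)$. This contradicts the definition of $\tau_0$.
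\end{proof}

We shall use finite speed of propagation in the following form. If $\phi\in C_c^\infty(\omega)$, then $\cos(s\sqrt{-A})\phi\in C_c^\infty(\omega)$ for $|s|<\operatorname{dist}(\supp\phi,\partial\omega)$.

\begin{lemma}\label{smooth}
Let $B(x_0,2\delta)\subset\Omega$. There is a function $J$ of the operator $A$ that maps $\mathcal H^{-\infty}$ into $L^2(\Omega)$, satisfies $\sigma(Jw)=\sigma(w)$, and sends elements vanishing on $B(x_0,2\delta)$ to functions vanishing on $B(x_0,\delta)$.
\end{lemma}

\begin{proof}
Take a real even $\psi_0\neq0$ with $\widehat{\psi_0}\in C_c^\infty(-\delta/2,\delta/2)$. Then $\psi:=\psi_0^2*\psi_0^2$ is a strictly positive even Schwartz function, and $\supp\widehat\psi\subset(-\delta,\delta)$. Put
\[
J:=\psi(\sqrt{-A})=\frac1{2\pi}\int\widehat\psi(s)\cos(s\sqrt{-A})\,ds .
\]
The first two properties are clear. The third holds because $J$ is symmetric and maps $C_c^\infty(B(x_0,\delta))$ into $C_c^\infty(B(x_0,2\delta))$.
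\end{proof}

\section{A rank bound for measures with a gap}\label{S3}

No domain appears in this section. A finite complex measure $\nu$ on $\R^+$ \emph{has a gap} if, for some $\delta>0$,
\[
\int\cos(s\sqrt\lambda)\,d\nu(\lambda)=0\quad\text{for }|s|\le\delta .
\]
For a scalar or vector measure, set $R_\nu(z):=\int(\lambda-z)^{-1}d\nu(\lambda)$ for $z\in\C\setminus[0,+\infty)$. When $\im\xi>0$, we have $(\lambda-\xi^2)^{-1}=\frac i\xi\int_0^\infty e^{is\xi}\cos(s\sqrt\lambda)\,ds$. So a measure with a gap satisfies
\begin{equation}\label{decay}
|R_\nu(\xi^2)|\le Ce^{-\delta\im\xi}\quad\text{for }\im\xi\ge1 .
\end{equation}

\begin{proposition}\label{rank}
Let $\mathbf F$ be an $m\times p$ matrix with entries in $H^\infty$. Let $\mathcal G(\mathbf F)$ be the set of measures $\nu=\mathbf F\mu$, where $\mu$ is a finite $\C^p$-valued measure on $\R^+$, such that every component of $\nu$ has a gap. Then
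\[
\dim\operatorname{span}\{R_\nu(z):\nu\in\mathcal G(\mathbf F)\}\le p\quad\text{for each }z\in\C\setminus[0,+\infty).
\]
\end{proposition}

Call $D\in H^\infty$ \emph{negligible} if $|D(\lambda)|\le Ce^{-c\sqrt\lambda}$ on $\R^+$ for some $c,C>0$. We need two lemmas. The first uses a harmonic measure argument of the kind behind Beurling's gap theorem \cite[Chapter VII]{K}.

\begin{lemma}\label{LA}
Let $\nu_1,\dots,\nu_m$ have gaps and let $D_1,\dots,D_m\in H^\infty$. Suppose that $\nu:=\sum_jD_j\nu_j$ satisfies $|\nu|([r^2,+\infty))\le Ce^{-cr}$ for $r>0$. Then
\[
G(\xi):=\sum_jD_j(\xi^2)R_{\nu_j}(\xi^2)
\]
satisfies $G(a+i)=O(e^{-c'a})$ as $a\to+\infty$, for some $c'>0$.
\end{lemma}

\begin{proof}
Let $a\ge4$ and $U:=\{|\xi-a|\le a/2\}$. On $U$ we have $|\xi|\ge a/2$ and $|\arg\xi|\le\pi/6$, hence $\re\xi^2\ge2$. Write $\nu=\nu'+\nu''$, where $\nu''$ is the restriction of $\nu$ to $[a^2/16,+\infty)$. For nonreal $\xi\in U$,
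\[
G(\xi)-R_{\nu''}(\xi^2)=\sum_j\int\frac{D_j(\xi^2)-D_j(\lambda)}{\lambda-\xi^2}\,d\nu_j(\lambda)+R_{\nu'}(\xi^2)=:G_a(\xi).
\]
The difference quotients are bounded by $2\|D_j\|_\infty$. This is clear if $|\lambda-\xi^2|\ge1$, and follows from Cauchy's estimate otherwise. Also, $|\lambda-\xi^2|\ge3a^2/16$ on the support of $\nu'$. Thus $G_a$ is holomorphic near the whole disc $U$, and is bounded on $U$ independently of $a$.

For $\xi\in U$ with $\im\xi\ge1$, we have $|R_{\nu''}(\xi^2)|\le Ce^{-ca/4}$. Together with \eqref{decay}, this gives $|G_a|\le Ce^{-c_1a}$ on the arc $\partial U\cap\{\im\xi\ge a/4\}$, with $c_1>0$ independent of $a$. This arc is one third of $\partial U$, and its harmonic measure at $a+i$ is at least $1/9$. The two-constants theorem yields $|G_a(a+i)|\le Ce^{-c_1a/9}$. Adding $R_{\nu''}((a+i)^2)$ proves the lemma.
\end{proof}

\begin{lemma}\label{LB}
Let $D\in H^\infty$ and let $W\not\equiv0$ be as in {\rm(F3)}. If $D((a+i)^2)W(a+i)=O(e^{-ca})$ as $a\to+\infty$, then $D$ is negligible.
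\end{lemma}

\begin{proof}
We may assume $|D|\le1$. Put $f(\xi):=D(\xi^2)$ for $|\arg\xi|<\pi/4$. Let $b$ be large and $r:=b/10$. The disc $\{|\xi-b|\le2er\}$ lies in this sector. The line $\im\xi=1$ meets $\{|\xi-b|\le r\}$ in a segment of length at least $3r/2$. By (F4), the set
\[
\{a\in[b-r,b+r]:|f(a+i)|\ge|f(b)|^{N_0}\}
\]
has measure at least $r$. By (F3), $\int_{b-r}^{b+r}\log^-|W(a+i)|\,da=o(b^2)$. So the set of $a\in[b-r,b+r]$ with $|W(a+i)|<e^{-cb/2}$ has measure $o(b)$. Choosing $a$ in the first set but not in the second, we get
\[
|D(b^2)|^{N_0}\le Ce^{-9cb/10}e^{cb/2}
\]
for all large $b$. Hence $D$ is negligible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rank}]
We may assume $m>p$. Let $q\in\{0,\dots,p\}$ be the largest size of a minor of $\mathbf F$ that is not negligible, the minor of size zero being $1$. After permuting rows and columns, we may assume that the leading $q\times q$ minor $D$ is not negligible. Denote the columns of $\mathbf F$ by $\mathbf F^1,\dots,\mathbf F^p$.

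For $j>q$ and $X\in\C^m$, let $L_j(z)X$ be the determinant formed by the rows $1,\dots,q,j$ of the matrix $(\mathbf F^1(z),\dots,\mathbf F^q(z),X)$. Then
\[
L_jX=DX_j+\sum_{k\le q}D_{jk}X_k,\qquad D_{jk}\in H^\infty .
\]
Each $L_j\mathbf F^l$ is zero or a minor of size $q+1$, and is therefore negligible. So, for $\nu=\mathbf F\mu\in\mathcal G(\mathbf F)$, the measure $L_j\nu=\sum_l(L_j\mathbf F^l)\mu_l$ has the tail bound required in Lemma \ref{LA}. That lemma gives
\[
L_j(z)R_\nu(z)=O(e^{-ca})\quad\text{at }z=(a+i)^2,\qquad j>q .
\]
At these points, the bounded vector $D(z)R_\nu(z)$ thus lies within $O(e^{-ca})$ of the subspace
\[
\Big\{\Big(DX_1,\dots,DX_q,\ \big(-\textstyle\sum_{k\le q}D_{jk}X_k\big)_{j>q}\Big):X_1,\dots,X_q\in\C\Big\}.
\]
This subspace has dimension at most $q$ and does not depend on $\nu$.

Now take $\nu^0,\dots,\nu^q\in\mathcal G(\mathbf F)$, and let $W(\xi)$ be any minor of size $q+1$ of the matrix $(R_{\nu^0}(\xi^2),\dots,R_{\nu^q}(\xi^2))$. By multilinearity,
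\[
D((a+i)^2)^{q+1}\,W(a+i)=O(e^{-ca}).
\]
The function $W$ is bounded on $\{\im\xi\ge1\}$, and $D^{q+1}$ is not negligible. Lemma \ref{LB} forces $W\equiv0$. Hence the dimension in question is at most $q\le p$.
\end{proof}

\section{Local resolvents and null controls}\label{S4}

Fix a nonempty open set $\omega\subset\Omega$ and $w=(w_1,\dots,w_m)\in L^2(\Omega)^m$. For a complex-valued $\phi\in L^2(\omega)$, extended by zero, define the $\C^m$-valued meromorphic function
\[
R[\phi](z):=\langle w,(-A-z)^{-1}\phi\rangle=\sum_{\lambda\in\Sigma(\Omega)}\frac{\langle P_\lambda w,\phi\rangle}{\lambda-z}.
\]
For $z\in\C\setminus[0,+\infty)$, let $V(z):=\{R[\phi](z):\phi\in C_c^\infty(\omega)\}$. This is a subspace of $\C^m$, hence closed. So it contains $R[\phi](z)$ for every $\phi\in L^2(\omega)$.

\begin{proposition}\label{short}
Let $q:=\max_z\dim V(z)\ge1$ and $\eps>0$. There is an $m\times q$ matrix $\mathbf B$ with entries in $\E_\eps$ such that the columns of $\mathbf B(z)$ belong to $V(z)$ for every $z\in\C\setminus[0,+\infty)$, and some $q\times q$ minor of $\mathbf B$ is not identically zero.
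\end{proposition}

\begin{proof}
Choose $\phi_1,\dots,\phi_q\in C_c^\infty(\omega)$ such that some $q\times q$ minor $W(\xi)$ of $(R[\phi_1](\xi^2),\dots,R[\phi_q](\xi^2))$ is not identically zero. Since $|\lambda-\xi^2|\ge1$ for $\im\xi\ge1$, the entries of this matrix are bounded there.

The heat equation on $\Omega$ is null controllable from $\omega$ in any positive time \cite{FI}. So there are $u_k\in L^2((0,\eps)\times\omega)$, vanishing for $s<\eps/2$, for which the solution of
\[
\theta_k'=A\theta_k+u_k,\qquad\theta_k(0)=\phi_k,
\]
satisfies $\theta_k(\eps)=0$. Define the $k$-th column of $\mathbf B$ by
\[
\mathbf B^k(z):=\int_0^\eps e^{zs}\langle w,\theta_k(s)\rangle\,ds .
\]
Its entries belong to $\E_\eps$. An integration by parts gives
\[
\int_0^\eps e^{zs}\theta_k(s)\,ds=(-A-z)^{-1}\Big(\phi_k+\int_0^\eps e^{zs}u_k(s)\,ds\Big).
\]
The function in parentheses lies in $L^2(\omega)$. Hence $\mathbf B^k(z)\in V(z)$.

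For $z<0$ we have $R[\phi_k](z)=\int_0^\infty e^{zs}\langle w,e^{sA}\phi_k\rangle\,ds$. Since $\theta_k(s)=e^{sA}\phi_k$ for $s\le\eps/2$, it follows that
\[
\mathbf B^k(z)-R[\phi_k](z)=O(e^{\eps z/2})\quad\text{as }z\to-\infty .
\]
If the minor of $\mathbf B$ corresponding to $W$ vanished identically, we would get $W(i\eta)=O(e^{-\eps\eta^2/2})$. This contradicts (F3).
\end{proof}

\begin{lemma}\label{res}
Let $\mathbf c=(c_1,\dots,c_m)$ have entire components. Suppose that $\mathbf c(z)\cdot V(z)=\{0\}$ for all $z$ in a nonempty open subset of $\C\setminus[0,+\infty)$. Then $\sum_jc_j(\lambda)P_\lambda w_j=0$ in $\Omega$ for every $\lambda\in\Sigma(\Omega)$.
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty(\omega)$, the meromorphic function $\mathbf c\cdot R[\phi]$ vanishes identically. Taking its residue at $\lambda$ shows that $\sum_jc_j(\lambda)P_\lambda w_j$ vanishes on $\omega$. This function lies in an eigenspace of $A$, so it is real analytic. As $\Omega$ is connected, it is zero.
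\end{proof}

\section{Proofs of the uniqueness theorems}\label{S5}

From now on, $F_j:=x_M(t_j,\cdot)$ and $\widetilde F_j:=x_{\widetilde M}(t_j,\cdot)$.

\begin{proof}[Proof of Theorem \ref{T1}]
The operator $J$ of Lemma \ref{smooth} commutes with the flow and preserves spectra. So it is enough to consider invisible triples with $y_0\in L^2(\Omega)$. To each of them we attach $w_j:=y_M(t_j;y_0)$, $j=1,2$, and the spaces $V(z)\subset\C^2$ of Section \ref{S4}.

\step{Step 1. For each $z$, the spaces $V(z)$ of all invisible triples lie in one complex line.}

Let $\phi\in C_c^\infty(\omega)$ and $\mu:=\sum_\lambda\langle P_\lambda y_0,\phi\rangle\delta_\lambda$. This measure is finite. By \eqref{flow} and finite speed of propagation,
\[
\int\cos(s\sqrt\lambda)F_j(\lambda)\,d\mu(\lambda)=\langle w_j,\cos(s\sqrt{-A})\phi\rangle=0\quad\text{for small }|s| .
\]
Thus, with $\mathbf F:=(F_1,F_2)^\top$, we have $\mathbf F\mu\in\mathcal G(\mathbf F)$ and $R[\phi]=R_{\mathbf F\mu}$. The matrix $\mathbf F$ does not depend on the triple. So the claim follows from Proposition \ref{rank} with $p=1$.

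\step{Step 2. One entire function vanishes on all the spectra.}

Fix $\eps\in(0,t_2-t_1)$. If $V(z)=\{0\}$ for all triples and all $z$, put $(b_1,b_2):=(1,0)$. Otherwise, apply Proposition \ref{short} to one triple with $q=1$, and let $(b_1,b_2)^\top$ be the resulting column. In both cases $b_1,b_2\in\E_\eps$ are not both zero. By Step 1, for \emph{every} invisible triple,
\[
(-b_2(z),b_1(z))\cdot V(z)=\{0\},\qquad z\in\C\setminus[0,+\infty).
\]
Lemma \ref{res} now gives $H(\lambda)P_\lambda y_0=0$ for all $\lambda\in\Sigma(\Omega)$, where
\[
H:=b_1F_2-b_2F_1\in\E .
\]
Hence $H$ vanishes on $\Lambda(M,t_1,t_2)$.

\step{Step 3. The function $H$ is not zero.}

If $b_1=0$, then $H=-b_2F_1\neq0$. If $b_1\ne0$, then (F1) gives
\[
d(b_1F_2)\ge t_2-\eps>t_1\ge d(b_2F_1),
\]
and again $H\ne0$. By (F2), the resonant set is sparse.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $\Sigma(\rho\Omega)=\rho^{-2}\Sigma(\Omega)$. Both $\Sigma(\Omega)$ and the resonant set are countable, so only countably many $\rho$ give a resonant domain.

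Statement $(i)$ follows from the definition of nonresonance. In $(ii)$, the state at time $T$ is $y_M(T;y_0)+\sum_jF_j(-A)\chi_\omega u_j$. The adjoint of the map from $(u_1,u_2)$ to this sum is $f\mapsto(\chi_\omega y_M(t_j;f))_{j=1,2}$. It is injective by $(i)$, so the map has dense range.

We turn to $(iii)$. The upper bound in \eqref{two} always holds \cite[Lemma 2.1]{MWZ}. By \cite[Proposition 2.3]{MWZ}, the stated geometric condition is equivalent to
\[
c\|y_0\|_{\mathcal H^{-4}}\le\sum_j\|y_M(t_j;y_0)\|_{L^2(\omega_j)}+\|y_0\|_{\mathcal H^{-6}},\qquad y_0\in\mathcal H^{-4}.
\]
So it is necessary for \eqref{two}. Conversely, suppose that it holds and that the lower bound fails. Then there is a sequence of unit vectors in $\mathcal H^{-4}$ whose observations tend to zero. A subsequence converges weakly in $\mathcal H^{-4}$ and strongly in $\mathcal H^{-6}$. Its limit is invisible from $\omega_1\cap\omega_2$, hence zero by $(i)$. The last inequality then gives $c\le0$, a contradiction.
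\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $\eps>0$ with $4\eps<\min_j(t_{j+1}-t_j)$. Put $w_j:=y_M(t_j;y_0)-y_{\widetilde M}(t_j;\tilde y_0)$, and let $V(z)\subset\C^4$ be as in Section \ref{S4}.

\step{Step 1. We find two relations of small exponential type.}

Let $\mathbf F$ be the $4\times2$ matrix with rows $(F_j,-\widetilde F_j)$. For $\phi\in C_c^\infty(\omega)$, set
\[
\mu:=\sum_\lambda\big(\langle P_\lambda y_0,\phi\rangle,\langle P_\lambda\tilde y_0,\phi\rangle\big)^\top\delta_\lambda .
\]
Each $w_j$ vanishes on $\omega$. So, as before, $\mathbf F\mu\in\mathcal G(\mathbf F)$ and $R[\phi]=R_{\mathbf F\mu}$. Proposition \ref{rank} gives $q:=\max_z\dim V(z)\le2$.

We claim that there are indices $i<j$ and vectors $\mathbf c,\mathbf c'\in(\E_{2\eps})^4$ that annihilate $V(z)$ for $z$ outside a discrete set and satisfy
\begin{equation}\label{ech}
c_i\ne0,\quad c_k=0\ \ (k>i),\qquad c'_j\ne0,\quad c'_l=0\ \ (l>j).
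\end{equation}
If $q=0$, take two coordinate vectors. Otherwise, let $\mathbf B$ be given by Proposition \ref{short}. Its columns span $V(z)$ outside a discrete set. Over the field of meromorphic functions, $\mathbf B$ has four rows and rank at most two. So there are two rows, with indices $i<j$, each of which lies in the span of the rows above it. Cramer's rule expresses these two dependences as relations of the form \eqref{ech}. Their nonzero coefficients are, up to sign, minors of $\mathbf B$ of size at most two, and these belong to $\E_{2\eps}$. This proves the claim.

\step{Step 2. We eliminate $\tilde y_0$.}

By Lemma \ref{res} and \eqref{flow},
\[
\Big(\sum_kc_kF_k\Big)(\lambda)\,P_\lambda y_0=\Big(\sum_kc_k\widetilde F_k\Big)(\lambda)\,P_\lambda\tilde y_0,\qquad\lambda\in\Sigma(\Omega),
\]
and the same holds with $\mathbf c'$ in place of $\mathbf c$. Hence $H(\lambda)P_\lambda y_0=0$, where
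\begin{equation}\label{H}
H:=\sum_{k\le i}\sum_{l\le j}c_kc_l'D_{kl}\in\E,\qquad D_{kl}:=F_k\widetilde F_l-F_l\widetilde F_k .
\end{equation}
Since $\sigma(y_0)$ is not sparse, (F2) gives $H=0$.

\step{Step 3. We identify the kernel.}

Suppose that $M$ and $\widetilde M$ do not agree a.e.\ on $(0,t_2)$. Then $\tau_0:=\min\supp(\widetilde M-M)<t_2$. For $k\neq l$ we have $\max\{t_k,t_l\}\ge t_2$, so Lemma \ref{det} gives $d(D_{kl})=t_k+t_l-\tau_0$. Also, $D_{kk}=0$. By (F1) and \eqref{ech},
\[
d(c_ic'_jD_{ij})\ge t_i+t_j-\tau_0-4\eps .
\]
Every other term of \eqref{H} satisfies
\[
d(c_kc'_lD_{kl})\le t_k+t_l-\tau_0<t_i+t_j-\tau_0-4\eps .
\]
Thus $H\ne0$, which contradicts Step 2.

Hence $M=\widetilde M$ a.e.\ on $(0,t_2)$. The triple $(\Omega,\omega,y_0-\tilde y_0)$ is then invisible for $(M,t_1,t_2)$, and the remaining assertions follow.
\end{proof}

\section{Further studies on optimality}\label{S6}

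The examples rest on two lemmas. The first solves a moment problem of the type used in \cite{FR}, with no separation condition on the exponents.

\begin{lemma}\label{interp}
Let $S$ be sparse and $\eps>0$. Let $H$ be holomorphic on $\{\re z>0\}$ and real on $\R^+$. Suppose that $H(z)=O(e^{-2\eps\re z})$ on each half-plane $\{\re z\ge a\}$, $a>0$. Then there is a real $f\in C_c^\infty(0,\eps)$ with $\int f(s)e^{-\lambda s}ds=H(\lambda)$ for all $\lambda\in S$.
\end{lemma}

\begin{proof}
We may assume $S\ne\emptyset$. Since $S$ is sparse, there is a nonzero $\beta\in C_c^\infty(0,\eps)$ whose Laplace transform $Z$ vanishes on $S$; see \cite{LK}. Let $s_0:=\min\supp\beta\in(0,\eps)$, and choose $z_0\in(0,\min S)$ with $Z(z_0)\neq0$. By the Ahlfors--Heins theorem \cite[Section 7.2]{B},
\[
\lim_{r\to+\infty}r^{-1}\log|Z(z_0+re^{i\vartheta})|=-s_0\cos\vartheta\quad\text{for a.e. }\vartheta\in(-\pi/2,\pi/2).
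\]
So we can choose $\vartheta\in(0,\pi/2)$ such that $\Gamma:=\{z_0+re^{\pm i\vartheta}:r\ge0\}$ avoids the zeros of $Z$ and $|Z(\zeta)|\ge ce^{-\eps\re\zeta}$ on $\Gamma$. Orient $\Gamma$ as the boundary of the sector containing $S$. For $r,s\ge0$, put
\[
k(r):=\frac1{2\pi i}\int_\Gamma\frac{H(\zeta)}{Z(\zeta)}e^{-\zeta r}d\zeta,\qquad f(s):=-\int_0^\infty\beta(s+r)k(r)\,dr .
\]
The function $k$ is bounded. So $f$ is smooth, and it vanishes for $s\ge\max\supp\beta$. For $0\le s\le s_0$, the theorems of Fubini and Cauchy give $f(s)=-\frac1{2\pi i}\int_\Gamma H(\zeta)e^{\zeta s}d\zeta=0$. Thus $f\in C_c^\infty(0,\eps)$. Finally,
\[
\int_0^\infty\!\!\int_0^\infty\beta(s+r)e^{-\lambda s-\zeta r}\,dr\,ds=\frac{Z(\lambda)-Z(\zeta)}{\zeta-\lambda}.
\]
For $\lambda\in S$ this yields $\int f(s)e^{-\lambda s}ds=\frac1{2\pi i}\int_\Gamma\frac{H(\zeta)}{\zeta-\lambda}\,d\zeta=H(\lambda)$. We replace $f$ by its real part.
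\end{proof}

\begin{lemma}\label{presc}
Let $M$ satisfy $(\mathcal I)$, let $0<h<t/2$, and let $b\in L^1(0,t)$ be real and vanish on $(h,t)$. There is $\widetilde M$ satisfying $(\mathcal I)$ such that $\widetilde M=M$ on $(0,t-h)$ and
\[
K_{\widetilde M}(t,s)=K_M(t,s)+s\,b(s)\quad\text{for a.e. }s\in(0,t).
\]
If $M$ is smooth and $b\in C^\infty([0,t])$, then $\widetilde M$ can be chosen smooth.
\end{lemma}

\begin{proof}
We look for $\widetilde M=M+N$ with $N=0$ on $(0,t-h)$. Then $N*N=0$ on $(0,t)$. By \eqref{symb}, the desired identity becomes
\[
N(\tau)+\int_0^\tau\sum_{l\ge1}\frac{(t-\tau)^l}{l!}(-M)^{*l}(\tau-\tau')\,N(\tau')\,d\tau'=-b(t-\tau),\qquad0<\tau<t .
\]
This is a linear Volterra equation of the second kind, whose kernel is dominated by an integrable function of $\tau-\tau'$. It has a unique solution in $L^1(0,t)$, and this solution vanishes on $(0,t-h)$. For smooth data, the kernel and the solution are smooth up to $\tau=t$. We extend $N$ beyond $t$, smoothly in that case.
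\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $\eps>0$ such that $3\eps<t_1/2$ and $3\eps<t_{j+1}-t_j$ for all $j<m$.

\step{Step 1. We prescribe the symbols on a sparse set.}

Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,2\eps]$ and supported in $[0,3\eps)$. Given a kernel $M$ and a real $g_j\in L^1(0,3\eps)$, apply Lemma \ref{presc} with $t=t_j$, $h=3\eps$ and $b(s)=\chi(s)(g_j(s)-K_M(t_j,s)/s)$. The new kernel, again called $M$, satisfies
\begin{equation}\label{germ}
K_M(t_j,s)=s\,g_j(s)\quad\text{on }(0,2\eps).
\end{equation}
This operation changes neither the kernel on $(0,t_1/2)$ nor the symbols at earlier instants $t_k$. It preserves smoothness if $g_j$ is smooth.

Now let $S$ be sparse. Let $Y_j$ be holomorphic on $\{\re z>0\}$ and real on $\R^+$, with
\[
Y_j(z)=\int_0^{2\eps}s\,g_j(s)e^{-zs}ds+O(e^{-2\eps\re z})
\]
on each half-plane $\{\re z\ge a\}$, $a>0$. By \eqref{symb} and \eqref{germ}, Lemma \ref{interp} applies to $Y_j-x_M(t_j,\cdot)$ and gives a function $f$. A second use of Lemma \ref{presc}, with $b(s)=f(s)/s$, makes $x_M(t_j,\cdot)=Y_j$ on $S$.

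Start from any kernel $M_0$ and do this for $j=1,\dots,m$ in turn. We obtain a kernel that equals $M_0$ on $(0,t_1/2)$ and whose symbol at each $t_j$ equals $Y_j$ on $S$. It is smooth if $M_0$ and all the $g_j$ are smooth.

\step{Step 2. We prove $(i)$, $(ii)$ and $(iii)$.}

For $(i)$, take $M_0=0$, $g_j=0$ and $Y_j=0$. The converse in $(i)$ is (F2) applied to $x_M(t_1,\cdot)$.

For $(ii)$, the set $S=\Sigma(\Omega)$ is sparse. Take $M_0=0$, $g_j=1$ and $Y_j(z)=z^{-2}$. If $0\neq\phi\in C_c^\infty(\Omega\setminus\overline\omega)$, then all $m$ snapshots of $y_0=A^2\phi$ equal $\phi$, which vanishes on $\omega$.

For $(iii)$, with $M$ the given kernel, take $S=\sigma(y_0)$, $M_0=M+1$, $g_j(s)=K_M(t_j,s)/s$ and $Y_j=x_M(t_j,\cdot)$.

\step{Step 3. We construct the kernels for $(iv)$.}

Choose a ball $B(x_0,4L)\subset\Omega$. Let $\alpha\in C_c^\infty(0,\eps)$ be nonnegative, nonzero and of Gevrey class $3/2$. The series
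\[
\alpha_L:=\sum_{l\ge0}\frac{(-L^2)^l}{(2l)!}\alpha^{(l)}
\]
converges in $C_c^\infty(0,\eps)$. Its Laplace transform is $\cos(L\sqrt z)$ times that of $\alpha$. By \eqref{germ}, there are smooth kernels, with $M=0$ and $\widetilde M=1$ on $(0,t_1/2)$, such that for $0<s<2\eps$,
\[
\big(K_M(t_j,s)\big)_{j=1}^3=\big(s,\,0,\,\alpha_L(s)\big),\qquad
\big(K_{\widetilde M}(t_j,s)\big)_{j=1}^3=\big(0,\,-s,\,-s+\alpha(s)\big).
\]
By \eqref{symb}, $\lambda^2(F_1,F_2,\widetilde F_1,\widetilde F_2)(\lambda)\to(1,0,0,-1)$ as $\lambda\to+\infty$. Moreover, $\int\alpha(s)e^{-\lambda s}ds\ge ce^{-\eps\lambda}$, while the range $s\geq2\eps$ contributes $O(e^{-2\eps\lambda})$ to each symbol. So there is $\lambda_*$ such that
\[
Q(\lambda):=\frac{F_3(\lambda)-F_2(\lambda)}{\widetilde F_3(\lambda)-\widetilde F_2(\lambda)}
\]
is defined for $\lambda\ge\lambda_*$, and $Q(\lambda)=\cos(L\sqrt\lambda)+o(1)$.

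Let $X:=\{v\in L^2(\Omega):\sigma(v)\subset[\lambda_*,+\infty)\}$, a subspace of finite codimension. For $v\in X$, put
\[
y_0:=A^2v,\qquad\tilde y_0:=Q(-A)y_0,\qquad w_j:=y_M(t_j;y_0)-y_{\widetilde M}(t_j;\tilde y_0).
\]
The definition of $Q$ and the limits above give
\begin{equation}\label{w}
w_3=w_2,\qquad w_1=v+\mathcal K_1v,\qquad w_2=\cos(L\sqrt{-A})v+\mathcal K_2v,
\end{equation}
where $\mathcal K_1,\mathcal K_2$ are compact operators on $X$.

\step{Step 4. We choose the ball and the data for $(iv)$.}

For each $\lambda\in\Sigma(\Omega)$, fix a normalized eigenfunction $e_\lambda$. Take four disjoint balls in $B(x_0,L/4)$. Since $\Sigma(\Omega)$ is not sparse, for one of these balls, say $\omega_0$, the set
\[
S:=\{\lambda\in\Sigma(\Omega):\lambda\ge\lambda_*,\ \|e_\lambda\|^2_{L^2(\omega_0)}\le1/4\}
\]
is not sparse. Define $\mathcal T:X\to L^2(\omega_0)^2$ by $\mathcal Tv:=(w_1,w_2)|_{\omega_0}$.

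For $s\in\{L,2L\}$, the operator $\chi_{\omega_0}\cos(s\sqrt{-A})\chi_{\omega_0}$ is compact. Indeed, waves issued from $\omega_0$ have not reached $\partial\Omega$ at time $s$, the free wave kernel is smooth for $|x-x'|<s$, and $\omega_0$ has diameter at most $L/2$. From \eqref{w} and the identity $2\cos^2a=1+\cos2a$, we get
\[
\mathcal T\mathcal T^*=\operatorname{diag}(1,\tfrac12)+\text{a compact operator}.
\]
So $\mathcal T\mathcal T^*$ is Fredholm. Let $\mathcal S$ be its inverse on its range, extended by zero on its kernel. Then $\mathcal S-\operatorname{diag}(1,2)$ is compact, and $\mathcal T^*\mathcal S\mathcal T$ is the orthogonal projection of $X$ onto $(\ker\mathcal T)^\perp$. Since $e_\lambda\rightharpoonup0$, we obtain
\[
\langle\mathcal T^*\mathcal S\mathcal Te_\lambda,e_\lambda\rangle=\big(1+2\cos^2(L\sqrt\lambda)\big)\|e_\lambda\|_{L^2(\omega_0)}^2+o(1)\le\tfrac34+o(1)
\]
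as $\lambda\to+\infty$ in $S$. Hence, for all large $\lambda\in S$, the function $e_\lambda$ is not orthogonal to $\ker\mathcal T$. By Baire's theorem, there is $v\in\ker\mathcal T$ with $\langle v,e_\lambda\rangle\ne0$ for all these $\lambda$.

For this $v$, the set $\sigma(y_0)$ is not sparse and $w_1=w_2=w_3=0$ on $\omega_0$. The data $y_0,\tilde y_0$ belong to $\mathcal H^{-4}$. We replace them by $Jy_0,J\tilde y_0\in L^2(\Omega)$ as in Lemma \ref{smooth}, and let $\omega$ be the ball concentric with $\omega_0$ of half the radius. This proves $(iv)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.
\bibitem{B} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{CZZ} F. W. Chaves-Silva, X. Zhang and E. Zuazua, Controllability of evolution equations with memory, \emph{SIAM J. Control Optim.} 55 (2017), 2437--2459.
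\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.
\bibitem{FKU} A. Feizmohammadi, K. Krupchyk and G. Uhlmann, Calder\'on problem for fractional Schr\"odinger operators on closed Riemannian manifolds, arXiv:2407.16866.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GSU} T. Ghosh, M. Salo and G. Uhlmann, The Calder\'on problem for the fractional Schr\"odinger equation, \emph{Anal. PDE} 13 (2020), 455--475.
\bibitem{HP} A. Halanay and L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, arXiv:1404.2745.
\bibitem{JW} J. Janno and L. von Wolfersdorf, Inverse problems for memory kernels by Laplace transform methods, \emph{Z. Anal. Anwend.} 19 (2000), 489--510.
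\bibitem{K} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.
\bibitem{L} B. Ja. Levin, \emph{Distribution of Zeros of Entire Functions}, revised edition, Amer. Math. Soc., 1980.
\bibitem{LL} Y.-H. Lin and H. Liu, Sharp entanglement and decay thresholds for fractional elliptic operators, arXiv:2611.34585.
\bibitem{LK} W. A. J. Luxemburg and J. Korevaar, Entire functions and M\"untz--Sz\'asz type approximation, \emph{Trans. Amer. Math. Soc.} 157 (1971), 23--37.
\bibitem{MWZ} L. Ma, G. Wang and Y. Zhang, Sampling observability for heat equations with memory, arXiv:2411.14382.
\bibitem{P} L. Pandolfi, Identification of the relaxation kernel in diffusion processes and viscoelasticity with memory via deconvolution, arXiv:1603.04321.
\bibitem{SV} D. A. Souza and R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, arXiv:2612.26463.
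\bibitem{U} K. Uhlenbeck, Generic properties of eigenfunctions, \emph{Amer. J. Math.} 98 (1976), 1059--1078.
\bibitem{VNTN} C. B. Van, T. P. B. Nguyen, M.-B. Tran and L. H. Nguyen, Inverse initial data reconstruction for a memory convection-diffusion equation via Legendre spatial reduction and Tikhonov regularization, arXiv:2606.20875.
\bibitem{WZZ1} G. Wang, Y. Zhang and E. Zuazua, Flow decomposition for heat equations with memory, \emph{J. Math. Pures Appl.} 158 (2022), 183--215.
\bibitem{WZZ2} G. Wang, Y. Zhang and E. Zuazua, Observability for heat equations with time-dependent analytic memory, arXiv:2101.10615.
\end{thebibliography}
\end{document}
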